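# The cost of eliminating variables by implicit functions in branch-and-bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of eliminating state variables on the size of a branch-and-bound tree is determined for smooth equality-constrained programs with a unique, regular, interior minimizer. The objective is relaxed on intervals by a separable quadratic perturbation with fixed weights, the equations are relaxed to second order, and the tolerance is small. For $n$ variables and $d$ degrees of freedom, the smallest full-space and reduced-space trees are bounded above and below by multiples of one integral. Suppose that $2d\le n\le e^d$, the minimizer is nondegenerate, and two curvature parameters are bounded. Then, for all but an exponentially small fraction of tangent spaces at the minimizer, elimination multiplies the smallest tree size by $(\Theta(d/\ln(n/d)))^{d/2}$. This holds even if the implicit function and its range are known exactly and new linear coordinates are chosen at every node. In an explicit example, elimination turns a polynomial tree into an exponential one.

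**Keywords:** global optimization; implicit functions; reduced space; cluster problem

**AMS Subject Classifications:** 90C26; 65K05; 52A23

## 1. Introduction

Many design and estimation problems are nonconvex programs of the form

$$\min_{y=(z,p)\in X\times P} f(y)\quad\text{s.t.}\quad h(y)=0, \tag{1}$$

where $X\subset\mathbb R^{n_x}$ and $P\subset\mathbb R^d$ are intervals (compact boxes). Suppose the $n_x$ equations determine the states $z$ as an implicit function $x$ of $p$. The $n=n_x+d$ variables can then be reduced to $d$ by solving

$$\min_{p\in P}F(p),\qquad F(p)=f(x(p),p). \tag{2}$$

In [23], Stuber, Scott and Barton develop a branch-and-bound (B&B) algorithm for (2). At each node, the range of $x$ is enclosed in an interval, $x$ is relaxed, and the result is composed with a relaxation of $f$ built on that interval. Their motivation is that the cost of B&B grows exponentially with dimension, so that (2) should be preferable when $n_x\gg d$. Earlier work on branching in a subset of the variables is found in [15], other relaxations of $x$ in [9], and computational evidence for reduced spaces in [8].

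This paper asks how elimination changes the number of nodes that B&B needs. The feasible set has dimension $d$ in both formulations, so counting variables does not settle the question.

The closest earlier work is that of Kannan and Barton. In [19], they compare full-space and reduced-space bounding schemes by convergence order and show the importance of contracting the state bounds. In [18], they extend the cluster analysis of [14,25] to constrained problems. These analyses estimate how many boxes of a given width cover the near-optimal set. They do not bound the size of arbitrary trees from below, and convergence order cannot distinguish two second-order schemes. In integer programming, variable branching is exponential on specially constructed instances [17], and branching on additional variables can remove such growth [13]. No sharp comparison of (1) and (2) appears to be known.

The comparison is made here for a unique, regular, interior minimizer, for objective relaxations of the secant or αBB type [1] with fixed weights, and for small tolerances. Suppose that the curvature parameters $H$ and $\Lambda$ of Section 2.3 are bounded. In units of an integral $I(\epsilon)$ common to both formulations, the results are as follows.

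- There is always a full-space tree of size at most $n\,(Cd\ln(en/d))^{d/2}$.
- If $n\ge2d$, then for most tangent spaces every reduced-space tree has size at least $(cd^2)^{d/2}$.
- If also $n\le e^d$ and the minimizer is nondegenerate, both bounds are sharp for most tangent spaces, up to the absolute constants $C$ and $c$.

Thus, in this setting, elimination enlarges the smallest tree superexponentially in $d$ when $n_x\ge d$ is any fixed polynomial in $d$. The loss arises because the interval enclosing the image of a box is wide compared with the volume of that box. Tighter relaxations of $x$ cannot repair it.

Several ingredients come from elsewhere. Integrals like $I(\epsilon)$ characterize certified Lipschitz optimization [3]. The branching rule in Section 4.1 is analysed with the potential from the perceptron convergence proof [21]. The factor $\ln(en/d)$ is familiar from volume estimates for intersections of slabs [10,16].

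The setting and the cited tools are given in Section 2. The reduced space is treated in Section 3 and the full space in Section 4, which ends with the comparison. Examples follow in Section 5.

## 2. Background

The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Constants named $K$, and those implied by $O(\cdot)$, may depend on the problem but not on the tolerance $\epsilon$. Limits are taken as $\epsilon\to0$ with the problem fixed.

### 2.1 Problems and relaxations

Write $Y^0=X\times P$ and $\varphi(p)=(x(p),p)$.

*Assumption 2.1*

1. The functions $f$ and $h$ are $C^2$ near $Y^0$. For each $p\in P$, the equation $h(z,p)=0$ has exactly one solution $x(p)\in X$.
2. The function $F$ has a unique global minimizer $p^*$, with value $f^*$. The point $y^*=\varphi(p^*)$ is interior to $Y^0$, and the Jacobian of $h$ with respect to $z$ is nonsingular there.
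3. Weights $\alpha_i\ge0$ are given such that $f+\sum_i\alpha_iy_i^2$ is convex on $Y^0$ and $Q=\sum_i\alpha_i\nabla\varphi_i(p^*)\nabla\varphi_i(p^*)^{\mathrm T}$ is positive definite.

The function $x$ is continuous because its graph is compact, and it is $C^2$ near $p^*$. The condition on $Q$ is automatic if all weights are positive.

DEFINITION 2.2 (Relaxation gap) *For an interval $Y=[y^L,y^U]\subset Y^0$, let*

$$\Gamma_Y(y)=\sum_{i=1}^n\alpha_i(y_i-y_i^L)(y_i^U-y_i),\qquad \omega(Y)=\frac14\sum_{i=1}^n\alpha_i(y_i^U-y_i^L)^2 .$$

The function $f-\Gamma_Y$ is the αBB relaxation of $f$ on $Y$. On $Y$ we have $0\le\Gamma_Y\le\omega(Y)$, and $\Gamma_Y(y)$ can only grow when $Y$ is enlarged.

*Assumption 2.3* Each interval $Y\subset Y^0$ has a relaxed feasible set $R(Y)\subset Y$ containing all zeros of $h$ in $Y$. There are constants $\beta_k\ge0$, independent of $Y$, such that $|h_k(y)|\le\beta_k\,\omega(Y)$ for all $y\in R(Y)$ and all $k$.

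Affine equations are kept exactly, with $\beta_k=0$. If all weights are positive, any relaxations of $h$ with second-order pointwise convergence [7] qualify. Assumptions 2.1 and 2.3 are in force throughout.

### 2.2 Tree sizes

DEFINITION 2.4 ($N_{\rm full}$) *An interval $Y$ is* fathomed *if $f-\Gamma_Y\ge f^*-\epsilon$ on $R(Y)$. A* tree *is obtained by repeatedly cutting an interval in two along a coordinate, at any position. The least number of leaves in a tree with root $Y^0$ and all leaves fathomed is $N_{\rm full}(\epsilon)$.*

DEFINITION 2.5 ($N_{\rm red}$) *For a parallelotope $\Pi\subset\mathbb R^d$ meeting $P$, let $Y(\Pi)$ be the smallest interval containing $\varphi(\Pi\cap P)$. Call $\Pi$* fathomed *if*

$$F(p)-\Gamma_{Y(\Pi)}(\varphi(p))\ge f^*-\epsilon,\qquad\forall p\in\Pi\cap P. \tag{3}$$

*The least number of fathomed parallelotopes covering $P$ is $N_{\rm red}(\epsilon)$.*

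*Remark 1* These definitions favour the reduced space. It is given the exact function $x$, exact state bounds, and new linear coordinates at each node. The full space is given no free range reduction.

Suppose Algorithm 1 of [23] is applied with $f$ factored as a convex function minus $\sum_i\alpha_iy_i^2$. McCormick's rules replace each concave square by its secant. Hence the composite relaxation at $p$ is at most the left side of (3), whichever valid bounds and relaxations of $x$ are used. The algorithm therefore produces at least $N_{\rm red}(\epsilon)$ leaves under every branching rule.

### 2.3 Local coordinates

Let $q=Q^{1/2}(p-p^*)$. Functions of $p$ will be regarded as functions of $q$, and their gradients and integrals will refer to $q$. Put

$$u_i=\sqrt{\alpha_i}\,\varphi_i,\qquad a_i=\nabla u_i(0),\qquad \delta=F-f^*+\epsilon .$$

Then $\sum_ia_ia_i^{\mathrm T}$ is the identity and $\sum_i|a_i|^2=d$. The *tangent space* will mean the subspace $V=\{(a_i^{\mathrm T}v)_{i=1}^n:v\in\mathbb R^d\}$. Let $\mu$ be the multiplier satisfying $\nabla f(y^*)+\sum_k\mu_k\nabla h_k(y^*)=0$.

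DEFINITION 2.6 (Problem parameters) *Let*

$$I(\epsilon)=\int_{p\in P}\delta^{-d/2}\,dq,\qquad \ell=\min\{d,\ln(en/d)\},$$

$$H=1+\tfrac12\|\nabla^2F(0)\|,\qquad\Lambda=1+\sum_k|\mu_k|\beta_k,\qquad \kappa=\max_{\lambda\ge0,\,|\lambda|=1}\ \min_{|v|=1}\ \sum_i\lambda_i|a_i^{\mathrm T}v| .$$

The numbers $H$ and $\Lambda$ measure the curvature of $F$ and the error in the relaxed equations, relative to the weights. The number $\kappa$ depends only on $V$. It satisfies $d^{-1/2}\le\kappa\le1$, where the lower bound follows by taking $\lambda_i=|a_i|/\sqrt d$.

LEMMA 2.7 *Let $\mathcal B$ be any sufficiently small ball centred at $q=0$.*

(a) *For every $\epsilon>0$, the function $\sqrt\delta$ is $\sqrt H$-Lipschitz on $\mathcal B$.*

(b) *$I(\epsilon)\to\infty$ and $\int_{\mathcal B}\delta^{-d/2}=I(\epsilon)-O(1)$.*

(c) *If $M>0$ and $s$ ranges over $s_0,s_0/2,s_0/4,\dots$, then*

$$\sum_ss^{-d}\operatorname{vol}\{\delta\le4Ms^2\}\le2(4M)^{d/2}I(\epsilon).$$

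*Proof* Near $0$ we have $\|\nabla^2F\|\le2H$. For small $q$, the point $q'=q-\nabla F(q)/(2H)$ is also small, so

$$f^*\le F(q')\le F(q)-|\nabla F(q)|^2/(4H).$$

Thus $|\nabla\delta|^2\le4H\delta$, which gives (a). For (b), note that $\delta\le H|q|^2+\epsilon$ on $\mathcal B$, while $F-f^*$ has a positive lower bound outside $\mathcal B$. For (c), fix $q$. The sum of $s^{-d}$ over the scales with $4Ms^2\ge\delta(q)$ is at most $2(4M/\delta(q))^{d/2}$. Integration completes the proof. ■

LEMMA 2.8 *There are a neighbourhood $\mathcal N$ of $y^*$ and a constant $K>0$ such that, for every interval $Y\subset\mathcal N$ and every $y=(z,p)\in R(Y)$,*

$$|y-\varphi(p)|\le K\omega(Y),\qquad f(y)-\Gamma_Y(y)\ge F(p)-2\Lambda\,\omega(Y).$$

*Proof* Near $y^*$, nonsingularity of the Jacobian gives $|z-x(p)|=O(|h(z,p)|)$. The first inequality then follows from Assumption 2.3. The function $f+\mu^{\mathrm T}h$ is stationary at $y^*$, so it is $(1/K)$-Lipschitz on a small ball about $y^*$. After shrinking $\mathcal N$,

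$$f(y)\ge F(p)-\omega(Y)-|\mu^{\mathrm T}h(y)|\ge F(p)-\Lambda\omega(Y).$$

Finally, $\Gamma_Y(y)\le\omega(Y)\le\Lambda\omega(Y)$. ■

### 2.4 Results from convex geometry

THEOREM 2.9 (Sparsification [5]) *If $\sum_ia_ia_i^{\mathrm T}$ is the identity on $\mathbb R^d$, there are a set $S$ of at most $4d$ indices and numbers $\chi_i>0$ such that*

$$|v|^2\le\sum_{i\in S}\chi_i^2(a_i^{\mathrm T}v)^2\le9|v|^2,\qquad\forall v\in\mathbb R^d .$$

THEOREM 2.10 (Nonlinear Brascamp–Lieb inequality) *Let $B_i$ be finitely many real $C^2$ functions near $0\in\mathbb R^d$ with $|\nabla B_i(0)|=1$. Suppose $c_i>0$ and $\sum_ic_i\nabla B_i(0)\nabla B_i(0)^{\mathrm T}$ is the identity. For every $\eta>0$ there is a ball $\mathcal B$ about $0$ such that, for all integrable $\psi_i\ge0$,*

$$\int_{\mathcal B}\prod_i\psi_i(B_i(q))^{c_i}\,dq\le(1+\eta)\prod_i\Big(\int_{\mathbb R}\psi_i\Big)^{c_i}.$$

This is [6, Theorem 1.1], combined with Ball's result [4] that the linear inequality has constant one for such data.

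THEOREM 2.11 (Kashin [20]; see [22, Chapter 6]) *Let $n\ge2d$. With probability at least $1-Ce^{-cn}$, a uniformly random $d$-dimensional subspace of $\mathbb R^n$ satisfies $\sum_i|\xi_i|\ge c\sqrt n\,|\xi|$ for all its elements $\xi$.*

For such a tangent space, the choice $\lambda_i=n^{-1/2}$ gives $\kappa\ge c$.

## 3. Branching in the reduced space

The lower bound is proved by showing that each fathomed parallelotope carries only a small part of $I(\epsilon)$, whatever its size, shape and position.

THEOREM 3.1 $\displaystyle N_{\rm red}(\epsilon)\ge(1-o(1))\,(\kappa d/\pi)^d\,I(\epsilon).$

*Proof* Let $\lambda$ attain the maximum defining $\kappa$. Fix $\kappa'\in(0,\kappa)$ and put $\eta=(\kappa-\kappa')/\sqrt n$. Choose $\rho>0$ so that the ball $|q|\le(d+1)\rho$ corresponds to points of $P$ and $|\nabla u_i-a_i|\le\eta$ on it for all $i$. Choose a ball $\mathcal B$ about $0$, of radius at most $\rho$, on which $\delta\le(\kappa'\rho)^2/8$ for all small $\epsilon$.

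Consider a fathomed parallelotope of positive volume,

$$\Pi=\Big\{q^0+\sum_jt_jg_j:0\le t_j\le l_j\Big\},\qquad|g_j|=1.$$

For $q\in\Pi\cap\mathcal B$ with coordinates $t_j$, define

$$\tau_j^-=\min\{t_j,\rho\},\qquad\tau_j^+=\min\{l_j-t_j,\rho\},\qquad\gamma_j=\sqrt{\tau_j^-\tau_j^+}.$$

Also let $b_{ij}=\max\{|a_i^{\mathrm T}g_j|-\eta,0\}$.

Fix $i$. For all $j$ with $b_{ij}>0$ simultaneously, move from $q$ by $\tau_j^+g_j$ if $a_i^{\mathrm T}g_j>0$, and by $-\tau_j^-g_j$ otherwise. The new point lies in $\Pi$ and in the ball of radius $(d+1)\rho$. The move increases $u_i$ by at least $\sum_jb_{ij}\tau_j^{\pm}$, with the signs just chosen. The opposite choices decrease $u_i$ by at least $\sum_jb_{ij}\tau_j^{\mp}$.

The $i$th term of $\Gamma_{Y(\Pi)}(\varphi(q))$ is at least the product of these two sums. By the Cauchy–Schwarz inequality, it is at least $(\sum_jb_{ij}\gamma_j)^2$. Moreover, $\sum_i\lambda_ib_{ij}\ge\kappa-\eta\sqrt n=\kappa'$. Hence (3) gives

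$$\sqrt{\delta(q)}\ \ge\ \sum_i\lambda_i\sum_jb_{ij}\gamma_j\ \ge\ \kappa'\sum_j\gamma_j\ \ge\ \kappa'd\prod_j\gamma_j^{1/d}. \tag{4}$$

In particular, $\gamma_j^2\le\rho^2/8$ for each $j$.

The integral of $1/\gamma_j$ over the values of $t_j$ satisfying this last condition is at most $\pi$. Indeed, if $l_j\le\rho$, it is at most $\int_0^{l_j}(t(l_j-t))^{-1/2}dt=\pi$. If $l_j>\rho$, put $t'=\min\{t_j,l_j-t_j\}$. Then $\gamma_j^2\ge\min\{t',\rho\}\rho/2$, which forces $t'\le\rho/4$. The integral is then at most

$$2\int_0^{\rho/4}(t'\rho/2)^{-1/2}\,dt'=2\sqrt2<\pi .$$

Since $|\det(g_1,\dots,g_d)|\le1$, it follows from (4) that

$$\int_{\Pi\cap\mathcal B}\delta^{-d/2}\le\big(\pi/(\kappa'd)\big)^d.$$

Sum over a cover, apply Lemma 2.7(b), and let $\kappa'\uparrow\kappa$. ■

*Remark 2* The inequality $\sum_i\lambda_i|a_i^{\mathrm T}v|\ge\kappa$ was used only for edge directions. If the nodes are subintervals of $P$, as in [23], the minimum defining $\kappa$ may be restricted to the $d$ directions of the $p$-axes.

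THEOREM 3.2 *For all small $\epsilon$,* $\ N_{\rm red}(\epsilon)\le\big(Cd(H+d)\big)^{d/2}I(\epsilon).$

*Proof* Fix a cube centred at $q=0$ on which Lemma 2.7(a) holds and the squared Lipschitz constants of the $u_i$ sum to at most $4d$. By continuity, the rest of $P$ is covered by $O(1)$ fathomed cubes.

Put $M=4d(H+d)$. Starting from the fixed cube, divide a cube of side $s$ into $2^d$ equal cubes whenever $\delta<Ms^2$ at its centre. This terminates because $\delta\ge\epsilon$.

On an undivided cube $\Pi$, Lemma 2.7(a) gives $\delta\ge Ms^2/4\ge d^2s^2$. Also $\omega(Y(\Pi))\le d^2s^2$, so $\Pi$ is fathomed. The divided cubes of side $s$ have disjoint interiors and lie in $\{\delta\le4Ms^2\}$. By Lemma 2.7(c), there are at most $2(4M)^{d/2}I(\epsilon)$ divided cubes in total, and each has $2^d$ children. ■

## 4. Branching in the full space

A full-space tree must make $n$ intervals narrow without paying a constant factor for each. A rule that does so is given in Section 4.1 and applied in Section 4.2. Its optimality is the subject of Section 4.3.

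### 4.1 Predictive branching

The rule maintains an estimate of the position in the tangent space and cuts each variable around its predicted value. Every wrong prediction improves the estimate, so few can occur on one path.

LEMMA 4.1 *Let $J\subset\{1,\dots,n\}$, and let $e_i\in\mathbb R^d$ satisfy $|e_i|\le1$ for $i\in J$. Given $r>0$, put $\theta=r\sqrt{2\ell/d}$ and*

$$E=\{\xi\in\mathbb R^J:\text{ there is } v \text{ with } |v|\le r\text{ and }|\xi_i-e_i^{\mathrm T}v|\le\theta\text{ for all } i\in J\}.$$

*Every interval in $\mathbb R^J$ is the root of a tree with at most $3ne^{2d}$ leaves, each of which is disjoint from $E$ or has all widths at most $4\theta$.*

*Proof* Start with $\hat v=0$ and treat each coordinate once, in order. For coordinate $i$, cut the current interval into the slabs

$$(4j_i-2)\theta\le\xi_i-e_i^{\mathrm T}\hat v\le(4j_i+2)\theta,\qquad j_i\in\mathbb Z .$$

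Create only those slabs for which the labels on the path satisfy $\sum j_i^2\le d/(2\ell)$. The remaining outer pieces, at most two, become leaves. Cuts that miss the interior of the interval are omitted. In slab $j_i$, replace $\hat v$ by $\hat v+j_i\theta e_i$ and continue.

Suppose that $\xi\in E$, with witness $v$, lies in slab $j_i\ne0$. Then

$$j_i\,e_i^{\mathrm T}(v-\hat v)\ge|j_i|(4|j_i|-3)\theta\ge j_i^2\theta,$$

and therefore

$$|v-\hat v-j_i\theta e_i|^2\le|v-\hat v|^2-j_i^2\theta^2 .$$

Initially $|v-\hat v|^2\le r^2$. So every sequence of slabs containing $\xi$ satisfies $\sum j_i^2\le r^2/\theta^2=d/(2\ell)$. The outer pieces are thus disjoint from $E$. All other leaves have widths at most $4\theta$.

Let $\nu$ be the number of $j\in\mathbb Z^n$ with $|j|^2\le d/(2\ell)$. There are at most $\nu$ label sequences of each length, and hence at most $(2n+1)\nu$ leaves. If $\ell=d$, then $\nu=1$. Otherwise $\ell=\ln(en/d)\ge1$, and

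$$\nu\le e^{d/2}\Big(\sum_{j\in\mathbb Z}e^{-\ell j^2}\Big)^n\le e^{d/2}(1+4e^{-\ell})^n\le e^{d/2+4d/e}\le e^{2d}.\qquad■$$

### 4.2 Upper bound

THEOREM 4.2 *For all small $\epsilon$,* $\ N_{\rm full}(\epsilon)\le n\big(Cd(H+\Lambda\ell)\big)^{d/2}I(\epsilon).$

*Proof* The tree bisects at most $4d$ variables until a node is small enough, and then applies Lemma 4.1.

*Preparation.* Take $S$ and $\chi_i$ from Theorem 2.9, discarding indices with $a_i=0$. Let $m=|S|$, so $d\le m\le4d$. Define $Ty=(\chi_i\sqrt{\alpha_i}\,y_i)_{i\in S}$. Choose a ball $\mathcal B$ about $0$ on which Lemma 2.7 holds, $\varphi$ is Lipschitz, and

$$\tfrac12|q-q'|\le|T\varphi(q)-T\varphi(q')|\le4|q-q'|,\qquad|\nabla u_i-a_i|\le\frac1{10\sqrt n}. \tag{5}$$

Shrink $\mathcal N$ so that its points have $q\in\frac12\mathcal B$. Define the tube

$$\mathcal T_s=\{y\in\mathcal N:|y-\varphi(q)|\le s^{3/2}\},$$

where $q$ corresponds to the $p$-part of $y$. There are $K_1$ and $s_0>0$ such that the following hold for $s\le s_0$.

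(i) If $y,y'\in\mathcal T_s$ and $Ty,Ty'$ lie in one cube of side $s$, then $|q-q'|\le5s\sqrt d$ and $\|y-y'\|_\infty<K_1s$.

(ii) If $Y\subset\mathcal N$ has all widths at most $4K_1s$, then $R(Y)\subset\mathcal T_s$.

For (i), the first part of (5) gives $|q-q'|\le2s\sqrt m+O(s^{3/2})$, and $K_1$ is then fixed by the Lipschitz constant of $\varphi$. Statement (ii) follows from Lemma 2.8, since $\omega(Y)=O(s^2)$. The number $s_0$ is also taken small enough to absorb the terms of order $s^{3/2}$ below, and so that $s_0\sqrt d$ is less than half the radius of $\mathcal B$.

Fix a cube of side $s_0$ centred at $Ty^*$. An *$s$-node* is an interval $Y\subset\mathcal N$ such that

- all its widths are at most $2K_1s$;
- it contains a marked point $\bar y\in\mathcal T_s$, with coordinates $\bar q$;
- $TY$ lies in an assigned dyadic subcube of side $s$.

Use $2n$ cuts to isolate an $s_0$-node having $y^*$ in its interior. The other pieces can be divided into $O(1)$ fathomed intervals. Otherwise, arbitrarily fine subdivisions would give points outside the interior of this node with $h\to0$ and $\limsup f\le f^*$. A limit point would be a second global minimizer.

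Put $M=3200\,d(H+\Lambda\ell)$. Each $s$-node is treated in one of two ways.

*Bisection.* If $\delta(\bar q)<Ms^2$, bisect the assigned cube in all $m$ coordinates. This gives at most $2^m$ children. By (ii), a child that misses $\mathcal T_{s/2}$ is fathomed.

In any other child, mark a point of $\mathcal T_{s/2}$. Use at most $2n$ cuts to restrict every variable to within $K_1s/2$ of that point. The pieces cut off miss $\mathcal T_{s/2}$ by (i), so they are fathomed by (ii). What remains is an $(s/2)$-node. Bisection eventually stops because $\delta\ge\epsilon$.

*Prediction.* If $\delta(\bar q)\ge Ms^2$, let $J=\{i:\alpha_i>0\}$ and define

$$b_i=\max\{|a_i|,\sqrt{d/n}\},\qquad e_i=a_i/b_i,\qquad\xi_i=\sqrt{\alpha_i}\,(y_i-\bar y_i)/b_i .$$

Then $\sum_ib_i^2\le2d$. Apply Lemma 4.1 with $r=5s\sqrt d$, so that $\theta^2=50\ell s^2$.

For $y\in Y\cap\mathcal T_s$, the vector $v=q-\bar q$ has $|v|\le r$ by (i). By (5),

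$$|\xi_i-e_i^{\mathrm T}v|\le\frac{r}{10\sqrt n\,b_i}+O(s^{3/2})\le s\le\theta .$$

Hence $\xi\in E$. By (ii), the leaves disjoint from $E$ have empty relaxed feasible sets. Every other leaf $Y'$ has

$$\omega(Y')\le\tfrac14(2d)(4\theta)^2=400\,d\ell s^2 .$$

For $y\in R(Y')$, Lemma 2.7(a) gives $\sqrt{\delta(q)}\ge s\sqrt M-5s\sqrt{Hd}\ge s\sqrt M/2$. Thus $\delta(q)\ge2\Lambda\omega(Y')$, and $Y'$ is fathomed by Lemma 2.8.

*Counting.* To each bisected $s$-node attach the ball of radius $s\sqrt d$ about $\bar q$. This ball has volume at least $s^d$. By Lemma 2.7(a), it lies in $\{\delta\le4Ms^2\}$.

Suppose the ball contains a given point $q$. By (5), the whole assigned cube lies within distance

$$4s\sqrt d+s\sqrt m+O(s^{3/2})\le6s\sqrt m$$

of $T\varphi(q)$. Distinct $s$-nodes have distinct cubes, and a ball of this radius in $\mathbb R^m$ has volume at most $(Cs)^m$. So $q$ belongs to at most $C^d$ attached balls.

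The number of bisected $s$-nodes is therefore at most $C^ds^{-d}\operatorname{vol}\{\delta\le4Ms^2\}$. By Lemma 2.7(c), their total over all scales is at most $(CM)^{d/2}I(\epsilon)$. Each accounts for at most $2^m(2n+3ne^{2d})$ leaves. The remaining $O(1)$ leaves are absorbed because $I(\epsilon)\to\infty$. ■

### 4.3 Lower bounds

THEOREM 4.3 $\displaystyle N_{\rm full}(\epsilon)\ge(1-o(1))\,(\sqrt d/\pi)^d\,I(\epsilon).$

*Proof* For the indices with $a_i\ne0$, put $c_i=|a_i|^2$ and $B_i=u_i/|a_i|$. Given $\eta\in(0,1]$, take a small ball $\mathcal B$ from Theorem 2.10 on which no $\nabla B_i$ vanishes.

Let $Y$ be fathomed and let $D=\{q\in\mathcal B:\varphi(q)\in Y\}$. On $D$ we have $\delta\ge\Gamma_Y\circ\varphi$. The $i$th bounds of $Y$ confine $B_i$ to an interval $[t_i^L,t_i^U]$ of width $w_i$. We may assume $w_i>0$, since otherwise $D$ has measure zero.

Let $\gamma_i(t)^2=(t-t_i^L)(t_i^U-t)$ and $W=\prod_iw_i^{c_i}$. Since $\sum_ic_i=d$, the weighted arithmetic–geometric mean inequality gives

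$$\delta\ge\sum_ic_i\gamma_i(B_i)^2\ge d\prod_i\gamma_i(B_i)^{2c_i/d}\quad\text{on }D.$$

For $0\le\sigma<2$, apply Theorem 2.10 with $\psi_i=\gamma_i^{-\sigma}$ on $(t_i^L,t_i^U)$ and $\psi_i=0$ elsewhere. This yields

$$\int_D\delta^{-\sigma d/2}\le(1+\eta)\,d^{-\sigma d/2}\,\pi_\sigma^d\,W^{1-\sigma},\qquad\pi_\sigma=\int_0^1(t(1-t))^{-\sigma/2}dt. \tag{6}$$

Take $\sigma=1$, for which $\pi_1=\pi$. Sum over the leaves, apply Lemma 2.7(b), and let $\eta\downarrow0$. ■

For most tangent spaces, the additional factor $\ell$ in Theorem 4.2 is also necessary. The proof uses the following volume estimate.

LEMMA 4.4 *There is an absolute constant $C_0$ with the following property. If $n\ge C_0d$ and $V$ is uniformly random, then with probability at least $1-Ce^{-cn}$ all $a_i$ are nonzero and*

$$\operatorname{vol}\{v:|a_i^{\mathrm T}v|\le n^{-1/2}\ \ \forall i\in S\}\le\big(C/(d\ell)\big)^{d/2}\quad\text{whenever }|S|\ge n/2. \tag{7}$$

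*Proof* Let $V$ be the range of an $n\times d$ standard Gaussian matrix $G$ with rows $g_i^{\mathrm T}$. Up to a common orthogonal map, $a_i=(G^{\mathrm T}G)^{-1/2}g_i$, which is almost surely nonzero. The set in (7) is the image of

$$Z_S=\{w:|g_i^{\mathrm T}w|\le1\ \ \forall i\in S\}$$

under $(G^{\mathrm T}G/n)^{1/2}$. This map has norm at most $3$ with probability at least $1-Ce^{-cn}$ [24, Section 7.3]. It therefore suffices to bound $\operatorname{vol}Z_S$.

Let $k=\lfloor\min\{e^d,\sqrt{n/d}\}\rfloor$. For $C_0\ge4$ we have $k\ge2$ and $\ln k\ge c\ell$. Consider the class of sets

$$\{g\in\mathbb R^d:\max_{j\le k}|g^{\mathrm T}w_j|\le1\},\qquad w_1,\dots,w_k\in\mathbb R^d .$$

Each is an intersection of $2k$ half-spaces, so the class induces at most $(en/d)^{4kd}$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality [12, Theorem 12.5], empirical and Gaussian measure differ by at most $1/4$ on the whole class, except with probability

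$$8(en/d)^{4kd}e^{-n/512}.$$

Since $kd\le\sqrt{nd}$, this is at most $8e^{-n/1024}$ when $C_0$ is large. Exclude this event.

Suppose $Z_S$ contains points $w_1,\dots,w_k$ at pairwise distances at least $\varrho$. For a new standard Gaussian vector $g$, the variable $\Phi=\max_j|g^{\mathrm T}w_j|$ then satisfies $\Pr(\Phi\le1)\ge1/4$. This forces $|w_j|\le4$, so $\Phi$ is $4$-Lipschitz in $g$. Gaussian concentration gives $\mathbb E\Phi\le C$. Sudakov's inequality [24, Section 7.4] gives $\mathbb E\Phi\ge c\varrho\sqrt{\ln k}$.

Hence $\varrho\le C/\sqrt\ell$. Taking a maximal separated set shows that $Z_S$ is covered by fewer than $k\le e^d$ balls of radius $C/\sqrt\ell$. This proves (7). ■

THEOREM 4.5 *Suppose that $\nabla^2F(0)$ is positive definite, all $a_i$ are nonzero, and (7) holds. Then, for all small $\epsilon$,*

$$N_{\rm full}(\epsilon)\ge(cd\ell)^{d/2}I(\epsilon).$$

*Proof* Use the notation of the proof of Theorem 4.3 with $\eta=1$, and take $\mathcal B$ so small that $F$ is strongly convex on it. All weights are positive, so $Y$ is described by bounds $u_i^L\le u_i\le u_i^U$. Put $D_t=D\cap\{\delta\le t\}$. It will first be shown that

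$$\operatorname{vol}D_t\le\big(Ct/(d\ell)\big)^{d/2},\qquad\forall t>0. \tag{8}$$

The set $\mathcal B\cap\{\delta\le t\}$ is convex and lies within $O(\sqrt t)$ of $0$. On it, $|u_i(q)-u_i(0)-a_i^{\mathrm T}q|\le K_2t$ for some $K_2$. Let $D^-$ consist of its points satisfying

$$u_i^L+K_2t\le u_i(0)+a_i^{\mathrm T}q\le u_i^U-K_2t,\qquad i=1,\dots,n.$$

Then $D^-$ is convex and $D^-\subset D_t$. Since $a_i\ne0$, the difference $D_t\setminus D^-$ lies in $2n$ slabs of thickness $O(t)$. Its volume is $O(t^{(d+1)/2})$, uniformly in $Y$ and $\epsilon$. This is at most $(t/(d\ell))^{d/2}$ for $t$ up to some fixed $\bar t>0$. Shrink $\mathcal B$ so that $\delta\le\bar t$ on it for all small $\epsilon$. Only $t\le\bar t$ then needs to be considered.

Suppose $D^-$ has positive volume. The average of $\operatorname{vol}(D^-\cap(2\bar q-D^-))$ over $\bar q\in D^-$ is $2^{-d}\operatorname{vol}D^-$. Hence there is $\bar q\in D^-$ for which $Z=\{v:\bar q\pm v\in D^-\}$ has at least this volume.

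For $v\in Z$, both $u_i^U-u_i(\bar q)$ and $u_i(\bar q)-u_i^L$ are at least $|a_i^{\mathrm T}v|$. Therefore

$$t\ge\delta(\bar q)\ge\Gamma_Y(\varphi(\bar q))\ge\sum_i\sup_{v\in Z}(a_i^{\mathrm T}v)^2 .$$

At least $n/2$ terms of this sum are at most $2t/n$. Applying (7) to $Z/\sqrt{2t}$ proves (8).

Now put $t_0=dW^{2/d}/\ell^2$ and $t_1=\ell^3t_0$, and divide $\int_D\delta^{-d/2}$ into three parts.

- Where $\delta\ge t_1$, inequality (6) with $\sigma=0$ bounds the contribution by $2Wt_1^{-d/2}=2(d\ell)^{-d/2}$.
- Where $\delta\le t_0$, we have $\delta^{-d/2}\le t_0^{d/4}\delta^{-3d/4}$. Inequality (6) with $\sigma=3/2$ bounds the contribution by $2\pi_{3/2}^d(d\ell)^{-d/2}$.
- The rest is covered by at most $1+3\log_2\ell\le4d$ layers $t/2<\delta\le t$. By (8), each contributes at most $(C/(d\ell))^{d/2}$.

Thus $\int_D\delta^{-d/2}\le(C/(d\ell))^{d/2}$ for every leaf. Summation and Lemma 2.7(b) complete the proof. ■

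### 4.4 Comparison of the formulations

THEOREM 4.6 (Cost of elimination) *Suppose Assumptions 2.1 and 2.3 hold. For all small $\epsilon$,*

$$\frac1n\left(\frac{c\,\kappa^2d}{H+\Lambda\ell}\right)^{d/2}\le\frac{N_{\rm red}(\epsilon)}{N_{\rm full}(\epsilon)}\le\big(C(H+d)\big)^{d/2}.$$

*Furthermore, for $n\ge2d$ there is a set of $d$-dimensional subspaces of $\mathbb R^n$, of uniform measure at least $1-Ce^{-cn}$, with the following property. If $V$ belongs to this set and $\nabla^2F(0)$ is positive definite, then for all small $\epsilon$,*

$$\frac1n\left(\frac{c\,d}{H+\Lambda\ell}\right)^{d/2}\le\frac{N_{\rm red}(\epsilon)}{N_{\rm full}(\epsilon)}\le\left(\frac{C(H+d)}{\ell}\right)^{d/2}.$$

*If, in addition, $n\le e^d$ and $H,\Lambda$ are bounded, the ratio is $\big(\Theta(d/\ln(n/d))\big)^{d/2}$.*

*Proof* In the first display, the left inequality follows from Theorems 3.1 and 4.2, and the right one from Theorems 3.2 and 4.3.

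For the second display, take the subspaces satisfying Theorem 2.11 and, if $n\ge C_0d$, also Lemma 4.4. Then $\kappa\ge c$. If $n\ge C_0d$, use Theorem 4.5 in place of Theorem 4.3. If $n<C_0d$, then $\ell$ is bounded and Theorem 4.3 suffices.

Finally, if $2d\le n\le e^d$, the factor $1/n$ is absorbed in $c^{d/2}$, and $\ell$ is within constant factors of $\ln(n/d)$. ■

*Remark 3* Bounded $H$ and $\Lambda$ are compatible with every subspace $V$ that is a graph over the $p$-variables. Take linear equations with solution space $V$, all $\alpha_i=1$, and $f(y)=2|\operatorname{proj}_Vy|^2-|y|^2$. Then $F=|q|^2$, $H=2$ and $\Lambda=1$.

## 5. Illustrative examples

*Example 5.1* A single summation equation already causes the loss. Let $h(z,p)=z+\sum_{j=1}^dp_j-1$, as for mole fractions. Let $f$ satisfy Assumption 2.1 with equal positive weights. Here $n=d+1$, $\Lambda=1$ and $\ell<2$, so Theorem 4.2 gives

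$$N_{\rm full}(\epsilon)\le(CHd)^{d/2}I(\epsilon).$$

Along each $p$-axis, the unit tangent vector has $z$-component of magnitude $1/\sqrt2$. Apply Remark 2 with $\lambda$ supported on $z$. Every reduced-space tree whose nodes are subintervals of $P$ then has at least $(1-o(1))(d/(\sqrt2\pi))^dI(\epsilon)$ leaves. For small $\epsilon$, eliminating this one variable and branching on the others multiplies the smallest tree size by at least $(cd/H)^{d/2}$.

*Example 5.2* Let $d\ge4$, and let $e_1,\dots,e_{n_x}\in\{-1,1\}^d$ be a list whose coordinates are unbiased and four-wise independent under a uniformly chosen index. Explicit lists with $n_x\le Cd^2$ are given in [2]. Consider

$$\min\ \Big(1+\frac5{2d}\Big)|p|^2-\frac5{2dn_x}|z|^2\quad\text{s.t.}\quad z_i=e_i^{\mathrm T}p,\quad p\in[-1,1]^d,\quad z\in[-d,d]^{n_x}.$$

Take weight $5/(2dn_x)$ for each state and zero for each $p_j$, and keep the equations exactly. Since $f$ is separable, $f-\Gamma_Y$ is its convex envelope on $Y$ [11]. Also $F(p)=|p|^2$. It will be shown that, for all small $\epsilon$,

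$$N_{\rm full}(\epsilon)\le Cd^6\ln(1/\epsilon),\qquad N_{\rm red}(\epsilon)\ge\tfrac12(1.2)^d\ln(1/\epsilon). \tag{9}$$

For the reduced space, $q=\sqrt{5/(2d)}\,p$, and $a_i=e_i/\sqrt{n_x}$ for the states. For a unit vector $v$, the values $e_i^{\mathrm T}v$ have second moment $1$ and fourth moment at most $3$. By Hölder's inequality, their mean absolute value is at least $1/\sqrt3$. Hence $\kappa\ge1/\sqrt3$. If $v_d$ is the volume of the unit ball, then

$$I(\epsilon)\sim\Big(\frac5{2d}\Big)^{d/2}\,\frac{d\,v_d}2\,\ln(1/\epsilon).$$

Stirling's bound gives $d\,v_d>(2\pi e/d)^{d/2}$ for $d\ge4$. Since $5e/(3\pi)>1.44$, Theorem 3.1 gives the second inequality in (9).

For the full space, let $\theta_k=d\,(0.95)^k$. Say that a node is in *pass* $k\ge1$ if its largest state half-width lies in $(\theta_k,\theta_{k-1}]$. Then

$$\Gamma_Y\le5\theta_{k-1}^2/(2d)\le3\theta_k^2/d.$$

Infeasible nodes are fathomed. In a feasible node, let $\hat p$ be the feasible value of $p$ of least norm. If $|\hat p|^2+\epsilon\ge3\theta_k^2/d$, the node is fathomed. Otherwise, choose a state of half-width greater than $\theta_k$ and cut it at $e_i^{\mathrm T}\hat p\pm\theta_k$.

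The middle child retains $\hat p$. In an outer child, the projection inequality gives

$$|p|^2\ge|\hat p|^2+|p-\hat p|^2\ge|\hat p|^2+\theta_k^2/d$$

for every feasible $p$. The pass number never decreases along a path, so a path ends no later than its third outer step. It also ends within eleven passes of its first outer step, because $3(0.95)^{22}<1$.

A path has at most $n_x$ middle steps in each pass. The path consisting only of middle steps therefore has length at most $Cn_x\ln(d/\epsilon)$, and each subtree leaving it has at most $Cn_x^2$ leaves. This proves the first inequality in (9).

## 6. Conclusion

The smallest full-space and reduced-space trees have been compared for smooth programs with a unique, regular, interior minimizer, fixed-weight αBB relaxations, and small tolerances. For typical tangent spaces with $2d\le n\le e^d$, a nondegenerate minimizer, and bounded curvature parameters, retaining the states costs a factor of order $\sqrt{\ln(n/d)}$ per degree of freedom. Eliminating them costs a factor of order $\sqrt d$.

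These are statements about node counts. They do not account for the cheaper subproblems of a reduced formulation, and the unspecified constants may favour either formulation when $d$ is small. The tree in Theorem 4.2 is built using the optimal value and the tangent space at the minimizer, so no claim is made for standard branching rules. Active inequality constraints are not treated.

The reduced-space lower bound concerns methods that relax the objective on an interval enclosure of the states, and it holds even when the implicit function is known exactly. Avoiding it requires a different kind of node or relaxation, such as branching on the states or bounding the curvature of $F$ directly.
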